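\documentclass[letterpaper,11pt,reqno]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\vX}{\mathbf X}
\newcommand{\vH}{\mathbf H}
\newcommand{\varp}{\boldsymbol\varepsilon}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\ind}[1]{\mathbb I\{#1\}}
\newcommand{\calF}{\mathcal F}
\newcommand{\calG}{\mathcal G}
\newcommand{\calN}{\mathcal N}
\newcommand{\calS}{\mathcal S}
\newcommand{\calT}{\mathcal T}
\newcommand{\Id}{\mathrm{Id}}

\theoremstyle{remark}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ass}[thm]{Assumption}

\begin{document}

\title[A short proof for dynamic networks]{A short proof of consistency for dynamic network estimation in high-dimensional nonstationary time series}
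\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Xu, Chen and Wu estimate a time-varying network in two steps: they locate the breaks of the covariance matrix function, and then apply a kernelized CLIME estimator between the breaks. We give a short proof of their theorems on change point estimation and support recovery, under the same moment and dependence conditions. Probability is used only to bound the largest partial sum of the centered outer products. That bound comes from one truncation and the triangle inequality, with no dyadic decomposition and no appeal to Nagaev's inequality. The rest of the proof is deterministic. It also improves the localization rate from $h^2$ to $h^3$, where $h$ is the detection bandwidth.
\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}

The partial correlation network of a random vector is the support of its precision matrix. For a nonstationary time series this network may drift smoothly, and it may also change abruptly. Xu, Chen and Wu \cite{XCW} proposed a two-step estimator that accommodates both kinds of change in high dimensions, with nonlinear temporal dependence and only polynomial moments. Their main results are the consistency of the estimated change points \cite[Theorem 4.3]{XCW} and the uniform recovery of the network between and around them \cite[Theorem 4.4]{XCW}.

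Most of the work in \cite{XCW} goes into a maximal inequality of Nagaev type under the functional dependence measure of \cite{Wu05}. Such inequalities originate with Liu, Xiao and Wu \cite{LXW}, who decompose the sum by lags and cut each component into odd and even blocks. They were developed further in \cite{WW} and, for vectors, in \cite{ZW}. The version in \cite{XCW} separates three ranges of lags and groups the middle range dyadically. It then distributes the deviation among the dyadic scales, applies the inequalities of Nagaev and Ottaviani at each scale, and sums the resulting tails. The change points are afterwards treated by induction in decreasing order of jump size. Recently Jirak and Wu \cite[Lemma 8.2]{JW} obtained a weighted maximal Fuk--Nagaev inequality for scalar stationary sequences by adding the contributions of individual lags. That is the closest result we know to our Lemma~\ref{lem:max}, and we claim no novelty for summing lag by lag.

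In this paper we prove both theorems by a shorter route. We bound the contribution of each lag by a variable with a finite $q$th moment plus a variable with moments of Bernstein type. Bounds of this form can simply be added, and Doob's inequality carries them from a sum to its running maximum. So all lags are treated alike, and a tail probability is computed only once. The truncation behind the splitting goes back to Fuk and Nagaev \cite{FN}; see Rio \cite{Rio} for a related use of subadditivity. The statistical part is then a pathwise argument. One identity for the triangular mean profile found in \cite{XCW} locates every break, in whatever order the breaks are detected. The summation by parts for the kernel weights is taken from \cite{XCW}, and the step from covariance to precision matrices is that of Cai, Liu and Luo \cite{CLL}. Both are reproved here. We use without proof only martingale convergence and the moment inequalities of Rosenthal, Burkholder and Doob.

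Our notation is as follows. The letters $c,C,C_1,\dots$ stand for positive constants that do not depend on $n$ or $p$, and $x\asymp y$ means $cy\le x\le Cy$. Always $n,p\ge2$, and limits are taken as $n,p\to\infty$. For a vector or a matrix, $|\cdot|_s$ is the entrywise $\ell^s$ norm, and $|B|_{L_1}=\max_k\sum_j|b_{jk}|$. For a random variable, $\|Z\|_r=(\E|Z|^r)^{1/r}$. We write $x\wedge y=\min(x,y)$ and $x_+=\max(x,0)$.

Sections~\ref{sec:model} and~\ref{sec:method} recall the model and the estimator. Section~\ref{sec:theory} states the two theorems, and Section~\ref{sec:proof} proves them.

\section{Time series model}\label{sec:model}

Let $\varp_i,\varp_i'$, $i\in\mathbb Z$, be i.i.d.\ random vectors and $\calF_i=(\dots,\varp_{i-1},\varp_i)$. We observe
\[
\vX_i=\vH(\calF_i;t_i)\in\mathbb R^p,\qquad t_i=i/n,\quad i=1,\dots,n,
\]
where $\vH=(H_1,\dots,H_p)^\top$ is measurable. The vector $\vH(\calF_0;t)$ has mean zero and covariance matrix $\Sigma(t)$. The network at time $t$ is the support of $\Omega(t)=\Sigma(t)^{-1}=(\omega_{jk}(t))$.

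\begin{defn}[Dependence adjusted norm]
Let $\calF_{i,\{m\}}$ be $\calF_i$ with $\varp_{i-m}$ replaced by $\varp'_{i-m}$. Put
\[
\theta_{m,s,j}=\sup_{0\le t\le1}\|H_j(\calF_0;t)-H_j(\calF_{0,\{m\}};t)\|_s,\qquad
\|X_{\cdot,j}\|_{s,A}=\sup_{k\ge0}\,(k+1)^A\sum_{m\ge k}\theta_{m,s,j}.
\]
\end{defn}

\begin{ass}[Dependence and moments]\label{ass:dep}
There are constants $q>2$, $A>0$ and $\nu_{2q}$ such that $\E|H_j(\calF_0;t)|^{2q}\le\nu_{2q}$ and $\|X_{\cdot,j}\|_{2q,A}<\infty$ for all $j$ and $t$.
\end{ass}

The quantities $M_{X,q}=(\sum_j\|X_{\cdot,j}\|_{2q,A}^q)^{1/q}$ and $N_X=\max_j\|X_{\cdot,j}\|_{4,A}$ may grow with $n$ and $p$.

\begin{ass}[Change points]\label{ass:jump}
There are constants $L,c_1,c_2>0$ and points $0=t^{(0)}<\dots<t^{(\iota+1)}=1$, with all gaps at least $c_1$, such that the following hold.
\begin{enumerate}
\item[(i)] $|\Sigma(s)-\Sigma(t)|_\infty\le L|s-t|$ whenever $s,t$ lie in the same segment $[t^{(l)},t^{(l+1)})$. The last segment includes $1$.
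\item[(ii)] The jumps $\Delta_l=\Sigma(t^{(l)})-\Sigma(t^{(l)}-)$ satisfy $|\Delta_l|_\infty\ge c_2$ for $1\le l\le\iota$.
\end{enumerate}
\end{ass}

\begin{ass}[Smoothness and sparsity]\label{ass:sparse}
On each segment $\Sigma$ is of class $\mathcal C^2$, with $|\Sigma''(t)|_\infty\le C$. Moreover $|\Omega(t)|_{L_1}\le\kappa_p$ for all $t$, where $\kappa_p$ may grow with $p$.
\end{ass}

\begin{rem}\label{rem:reading}
These are the conditions of \cite{XCW} in the form in which its proofs use them. The bounds on the moments and on $\Sigma''$ are uniform in $p$. The separation condition is printed there with a maximum over the gaps, but it is applied to every gap. Stochastic Lipschitz continuity of $\vH$ is assumed there, and we need only its consequence (i). As in the proof of \cite[Theorem 4.3]{XCW}, the constant $L$ in the threshold $(1+L)h^2$ below is a Lipschitz constant of $\Sigma$. This reading is forced. The process $X_{ij}=(2+t_i)\varepsilon_{ij}$ with standard normal $\varepsilon_{ij}$ has no break and has stochastic Lipschitz constant $1$, yet the statistic \eqref{eq:D} has $|\E D(s)|_\infty\ge4h^2$.
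\end{rem}

\section{Method: change point estimation and support recovery}\label{sec:method}

The first step of \cite{XCW} uses a bandwidth $h$, with $nh$ a positive integer, and a threshold $\nu$. For $s$ in the grid $\{h,h+1/n,\dots,1-h\}$ let
\begin{equation}\label{eq:D}
D(s)=\frac1n\sum_{ns-nh<i\le ns}\vX_i\vX_i^\top-\frac1n\sum_{ns<i\le ns+nh}\vX_i\vX_i^\top.
\end{equation}
As long as some remaining grid point has $|D(s)|_\infty\ge\nu$, select a maximizer of $|D(s)|_\infty$ among the remaining points and delete all points within distance $2h$ of it. Denote the selected points, in increasing order, by $\hat s_{(1)}<\dots<\hat s_{(\hat\iota)}$, and put $\hat\calT_d(l)=[\hat s_{(l)}-d,\hat s_{(l)}+d)$.

The second step uses a kernel $K$ and a bandwidth $b$ with $b\to0$ and $nb\to\infty$.

\begin{ass}[Kernel]\label{ass:kernel}
$K$ is a symmetric probability density of bounded variation that vanishes outside $[-1,1]$.
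\end{ass}

This includes the Lipschitz kernels of \cite{XCW}. Define
\[
\hat\Sigma(t)=\sum_{i=1}^nw_i(t)\,\vX_{\pi(i)}\vX_{\pi(i)}^\top,\qquad
w_i(t)=\frac{K((t_i-t)/b)}{\sum_{k=1}^nK((t_k-t)/b)}.
\]
Here $\pi$ reflects the data at a nearby estimated break. If $t\in\hat\calT_{b+h^2}(l)$ and $(t_i-\hat s_{(l)})(t-\hat s_{(l)})<0$, then $\pi(i)=2n\hat s_{(l)}-i$. Otherwise $\pi(i)=i$. The time-varying CLIME estimator is
\[
\hat\Omega(t)=(\hat\omega_{jk}(t))\in\arg\min\big\{|B|_1:\ B\in\mathbb R^{p\times p},\ |\hat\Sigma(t)B-\Id_p|_\infty\le\lambda\big\}.
\]
The estimated graph has edge indicators $\hat g_{jk}(t;u)=\ind{|\tilde\omega_{jk}(t)|\ge u}$, where $\tilde\omega_{jk}=\hat\omega_{jk}\wedge\hat\omega_{kj}$.

\section{Theoretical results}\label{sec:theory}

Put $\gamma=1/2-1/q$. Let $\varpi_{q,A}(n)$ equal $n$ if $A>\gamma$, $n(\log n)^{1+2q}$ if $A=\gamma$, and $n^{q/2-Aq}$ if $A<\gamma$. Define
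\[
J=M_{X,q}\big(p\,\varpi_{q,A}(n)\big)^{1/q},\qquad
\rho=\frac Jn+N_X\sqrt{\frac{\log p}{n}}.
\]
The three bandwidths of \cite{XCW} satisfy
\[
h_\diamond\asymp\rho^{1/3},\qquad b_\sharp\asymp\rho^{1/3},\qquad b_\star\asymp\rho^{1/2},
\]
and we allow any bandwidths of these orders.

\begin{thm}[Change point estimation]\label{thm:cp}
Let Assumptions~\ref{ass:dep} and~\ref{ass:jump} hold. Take $h=h_\diamond$ and $\nu=(1+L)h_\diamond^2$, and suppose that $h_\diamond\to0$. Then
\begin{equation}\label{eq:number}
\Prob(\hat\iota\ne\iota)\le C_1p^{-1/4}\Big(\frac{p\,\varpi_{q,A}(n)M_{X,q}^q}{n^q}\Big)^{1/3}
+C_2\,p\exp\Big\{-C_3\Big(\frac{n\log^2p}{N_X^2}\Big)^{1/3}\Big\}.
\end{equation}
On the event $\{\hat\iota=\iota\}$,
\begin{equation}\label{eq:location}
\max_{1\le l\le\iota}|\hat s_{(l)}-t^{(l)}|=O_\Prob(h_\diamond^3).
\end{equation}
\end{thm}

This implies \cite[Theorem 4.3]{XCW}, which has the constant $(\nu_{2q}/c_2)^{q/3}$ in place of $p^{-1/4}$, the factor $p^2$ before the exponential, and $h_\diamond^2$ in \eqref{eq:location}.

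For the second theorem, the times between and around the estimated breaks are
\begin{align*}
\calS&=[b_\sharp,1-b_\sharp]\setminus\textstyle\bigcup_l\hat\calT_{b_\sharp+h_\diamond^2}(l),\\
\calN&=[0,b_\sharp)\cup(1-b_\sharp,1]\cup\textstyle\bigcup_l\big(\hat\calT_{b_\sharp+h_\diamond^2}(l)\setminus\hat\calT_{h_\diamond^2}(l)\big).
\end{align*}
(We have corrected evident misprints of \cite{XCW} in $\calS$ and in the reflection rule.)

\begin{thm}[Support recovery]\label{thm:graph}
Let the conditions of Theorem~\ref{thm:cp} and Assumptions~\ref{ass:sparse} and~\ref{ass:kernel} hold. Consider either of two cases.
\begin{enumerate}
\item[(i)] {\bf Between change points:} $T=\calS$, $b=b_\sharp$ and $\delta=b_\sharp^2$.
\item[(ii)] {\bf Around change points:} $T=\calN$, $b=b_\star$ and $\delta=b_\star$.
\end{enumerate}
Take $\lambda=C_1\kappa_p\delta$ and $u=C_0\kappa_p^2\delta$, where $C_1$ is a sufficiently large constant and $C_0>2C_1$. Then with probability tending to one, simultaneously for all $t\in T$ and all $j,k$,
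\begin{gather}
|\hat\Sigma(t)-\Sigma(t)|_\infty\le C_1\delta,\label{eq:cov}\\
|\hat\Omega(t)-\Omega(t)|_\infty\le2C_1\kappa_p^2\delta,\label{eq:prec}\\
\hat g_{jk}(t;u)=0\ \text{ if }\omega_{jk}(t)=0,\qquad
\hat g_{jk}(t;u)=1\ \text{ if }|\omega_{jk}(t)|>2u.\label{eq:support}
\end{gather}
\end{thm}

This contains every assertion of \cite[Theorem 4.4]{XCW}.

\begin{rem}
Two of the improvements above are used in proving Theorem~\ref{thm:graph}. First, the observations between a break and its estimate can receive kernel weight of order $|\hat s_{(l)}-t^{(l)}|/b_\star$. The rate $h_\diamond^3$ makes this $O(b_\star)$, and the rate $h_\diamond^2$ would not. Second, the factor $p^{-1/4}$, which comes from Lemma~\ref{lem:max}, makes the failure probability vanish for fixed $C_0$ and $C_1$. A union bound over scalar Nagaev inequalities makes it small only as these constants grow.
\end{rem}

\section{Proof of main results}\label{sec:proof}

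All randomness will be controlled through the single variable
\[
W=\frac1n\max_{1\le k\le k'\le n}\Big|\sum_{i=k}^{k'}Y_i\Big|_\infty,\qquad Y_i=\vX_i\vX_i^\top-\Sigma(t_i).
\]

\subsection{Preliminary lemmas}

We use two standard moment inequalities. For independent centered real variables $\zeta_i$ and $r\ge2$, Rosenthal's inequality \cite[(4.2)]{Pin} states that, with an absolute constant $C$,
\begin{equation}\label{eq:ros}
\Big\|\sum_i\zeta_i\Big\|_r\le C\Big(r\sum_i\E\zeta_i^2\Big)^{1/2}+Cr\big\|\max_i|\zeta_i|\big\|_r.
\end{equation}
For martingale differences $d_i$ in $\mathbb R^p$, Burkholder's inequality in $\ell^{2q}$ \cite[Proposition 2.1 and (2.10)]{Pin}, followed by Minkowski's inequality, gives
\begin{equation}\label{eq:burk}
\Big\|\,\Big|\sum_id_i\Big|_{2q}\Big\|_q\le C\Big(\sum_i\big\||d_i|_{2q}\big\|_q^2\Big)^{1/2},
\end{equation}
where $C$ depends only on $q$.

Let $r_0=\log(4p)>2$. Say that a random variable $Z\ge0$ has \emph{type} $(v,a)$ if $Z\le U+V$ for some $U,V\ge0$ with
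\[
\|U\|_q\le a,\qquad\|V\|_r\le v\sqrt r+ar\quad\text{for all }r\ge r_0.
\]

\begin{lem}\label{lem:type}
Let $Z$ have type $(v,a)$ and let $Z_j$ have type $(v_j,a_j)$, with any dependence among them.
\begin{enumerate}
\item[(i)] A finite or countable sum $\sum_jZ_j$ has type $(\sum_jv_j,\sum_ja_j)$.
\item[(ii)] For any filtration $(\mathcal H_k)$, $\max_k\E(Z\mid\mathcal H_k)$ has type $(2v,2a)$.
\item[(iii)] $\max_{j\le p}Z_j$ has type $\big(e\max_jv_j,\ e(\sum_ja_j^q)^{1/q}\big)$.
\item[(iv)] If $\xi_i$ are independent centered vectors in $\mathbb R^p$ with $\max_k\sum_i\E\xi_{ik}^2\le v^2$ and $\sum_i\E|\xi_i|_\infty^q\le a^q$, then $|\sum_i\xi_i|_\infty$ has type $(Cv,Ca)$.
\item[(v)] $\Prob(Z\ge z)\le C(ar_0/z)^q+4p\exp(-cz^2/v^2)$ for all $z>0$.
\end{enumerate}
\end{lem}

\begin{proof}
Part (i) is Minkowski's inequality and part (ii) is Doob's inequality, applied to $U$ and $V$ separately. For (iii), use $\E\max_jU_j^q\le\sum_j\E U_j^q$ and
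\begin{equation}\label{eq:maxp}
\big\|\max_{j\le p}V_j\big\|_r\le p^{1/r}\max_j\|V_j\|_r\le e\max_j\|V_j\|_r,\qquad r\ge r_0.
\end{equation}

For (iv), put $\bar\xi_i=\xi_i\ind{|\xi_i|_\infty\le a}$ and $\eta_i=|\xi_i-\bar\xi_i|_\infty$. Then $|\sum_i\xi_i|_\infty\le U+V$ with
\[
U=\sum_i(\eta_i+\E\eta_i),\qquad V=\Big|\sum_i(\bar\xi_i-\E\bar\xi_i)\Big|_\infty.
\]
The summands in $V$ are bounded by $2a$, so \eqref{eq:ros} and \eqref{eq:maxp} give $\|V\|_r\le C(v\sqrt r+ar)$. For $s=1,2,q$ we have $\eta_i^s\le a^{s-q}|\xi_i|_\infty^q$, hence $\sum_i\E\eta_i^s\le a^s$. So \eqref{eq:ros} with $\zeta_i=\eta_i-\E\eta_i$ and $r=q$ gives $\|U\|_q\le Ca$.

For (v), let $r_1=(z/(4ev))^2$, $r_2=z/(4ea)$ and $r=r_1\wedge r_2$. Take $c=(4e)^{-2}$ and $C\ge(4e)^q$. If $r<r_0$, the claimed bound exceeds $1$. Otherwise $\|V\|_r\le z/(2e)$, and Markov's inequality gives
\[
\Prob(Z\ge z)\le(2a/z)^q+e^{-r}\le(2a/z)^q+e^{-r_1}+(q/r_2)^q.\qedhere
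\]
\end{proof}

\begin{lem}\label{lem:max}
Under Assumption~\ref{ass:dep}, for all $x>0$,
\begin{equation}\label{eq:max}
\Prob(W\ge x)\le Cp^{-1/4}\Big(\frac J{nx}\Big)^q+4p\exp\Big(-\frac{cnx^2}{N_X^2}\Big).
\end{equation}
\end{lem}

\begin{proof}
Let $\calG_k=\sigma(\varp_k,\varp_{k+1},\dots)$ and $\vX_{i,\{m\}}=\vH(\calF_{i,\{m\}};t_i)$. For $m\ge0$ define
\[
G_{i,m}=\tfrac12\,\E\big[(\vX_i-\vX_{i,\{m\}})(\vX_i+\vX_{i,\{m\}})^\top\bigm|\calG_{i-m}\big],
\]
a function of $\varp_{i-m},\dots,\varp_i$. The cross terms cancel when we add the transpose, so $G_{i,m}+G_{i,m}^\top=\E(Y_i\mid\calG_{i-m})-\E(Y_i\mid\calG_{i-m+1})$. By martingale convergence,
\begin{equation}\label{eq:lags}
Y_i=\sum_{m\ge0}(G_{i,m}+G_{i,m}^\top)\quad\text{a.s.}
\end{equation}
Exchanging $\varp_{i-m}$ and $\varp'_{i-m}$ changes the sign of the matrix inside the expectation. Hence $\E(G_{i,m}\mid\calG_{i-m+1})=0$, and $G_{n,m},\dots,G_{1,m}$ are martingale differences in this order.

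Fix $j$ and $m$, and let $g_i$ be the $j$th row of $G_{i,m}$. The Jensen and Cauchy--Schwarz inequalities, with $\E|\vX_i|_{2q}^{2q}\le p\nu_{2q}$, give
\[
\max_k\|g_{ik}\|_2\le C\theta_{m,4,j},\qquad
\big\||g_i|_{2q}\big\|_q\le Cp^{1/(2q)}\theta_{m,2q,j}.
\]
Cut $\{1,\dots,n\}$ into at most $2n/\ell_m$ consecutive blocks $I$ of length $\ell_m=(m+1)\wedge n$, the last possibly shorter, and let $\xi_I=\sum_{i\in I}g_i$. Orthogonality and \eqref{eq:burk} give $\sum_I\E\xi_{Ik}^2\le Cv_{jm}^2$ and $\sum_I\E|\xi_I|_\infty^q\le Ca_{jm}^q$, where
\[
v_{jm}=\sqrt n\,\theta_{m,4,j},\qquad a_{jm}=p^{1/(2q)}n^{1/q}\ell_m^\gamma\,\theta_{m,2q,j}.
\]
The sums over the odd blocks are independent, and so are those over the even blocks. By Lemma~\ref{lem:type}(iv) and (i), $|\sum_{i=1}^ng_i|_\infty$ has type $(Cv_{jm},Ca_{jm})$. Since $\sum_{i=k}^ng_i=\E(\sum_{i=1}^ng_i\mid\calG_{k-m})$, part (ii) shows that the same holds for
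\[
Z_{jm}=\max_{1\le k\le n}\Big|\sum_{i=k}^ng_i\Big|_\infty.
\]

Now add over the lags. Clearly $\sum_mv_{jm}\le\sqrt nN_X$. From $\ell^\gamma\le\sum_{k=1}^\ell k^{\gamma-1}$ we get
\[
n^{1/q}\sum_{m\ge0}\ell_m^\gamma\,\theta_{m,2q,j}
\le n^{1/q}\sum_{k=1}^nk^{\gamma-1-A}\,\|X_{\cdot,j}\|_{2q,A}
\le C\varpi_{q,A}(n)^{1/q}\|X_{\cdot,j}\|_{2q,A}.
\]
By \eqref{eq:lags}, $nW\le4\max_j\sum_mZ_{jm}$. Parts (i) and (iii) therefore show that $nW$ has type $(C\sqrt nN_X,\,Cp^{-1/(2q)}J)$. Part (v) gives \eqref{eq:max}, because $p^{-1/2}r_0^q\le Cp^{-1/4}$.
\end{proof}

The next lemma is deterministic.

\begin{lem}\label{lem:cp}
Let Assumption~\ref{ass:jump} hold, let $h\le\min\{c_1/5,\,c_2/(4+8L)\}$, and let $\nu=(1+L)h^2$. If $2W<h^2$, then $\hat\iota=\iota$ and $|\hat s_{(l)}-t^{(l)}|\le8W/c_2+1/n$ for all $l$.
\end{lem}

\begin{proof}
Let $\tau_l$ be the largest multiple of $1/n$ strictly below $t^{(l)}$. Write $\Sigma(t)=\Sigma_0(t)+\sum_l\Delta_l\ind{t\ge t^{(l)}}$, where $\Sigma_0$ is $L$-Lipschitz on $[0,1]$. Substituting in \eqref{eq:D} gives
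\[
D(s)=-\sum_l(h-|s-\tau_l|)_+\,\Delta_l+R(s),
\]
where $R(s)$ equals $n^{-1}\sum_{ns-nh<i\le ns}\{\Sigma_0(t_i)-\Sigma_0(t_i+h)\}$ plus a term of norm at most $2W$. This last sum has $nh$ terms of norm at most $Lh$, and moving $s$ to $s'$ adds or removes at most $2n|s-s'|$ terms. Thus
\begin{equation}\label{eq:R}
|R(s)|_\infty<\nu,\qquad|R(s)-R(s')|_\infty\le2Lh|s-s'|+4W.
\end{equation}

Let $I_l$ be the set of grid points with $|s-\tau_l|<h$. Outside these sets $|D(s)|_\infty<\nu$, whereas $|D(\tau_l)|_\infty\ge c_2h-\nu\ge\nu$. Two points of the same $I_l$ are less than $2h$ apart, and points of different sets are more than $2h$ apart. So each selection falls in some $I_l$, deletes all of it, and leaves the other sets intact. The search stops exactly when none is left. Hence $\hat\iota=\iota$, and $\hat s_{(l)}$ maximizes $|D|_\infty$ over $I_l$.

Put $s=\hat s_{(l)}$, $\tau=\tau_l$ and $d=|s-\tau|<h$. Eliminating $\Delta_l$ between $D(s)$ and $D(\tau)$ gives
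\[
D(s)=\Big(1-\frac dh\Big)D(\tau)+\frac dhR(\tau)+R(s)-R(\tau).
\]
Take norms, and use $|D(s)|_\infty\ge|D(\tau)|_\infty\ge c_2h-\nu$ together with \eqref{eq:R}. This yields
\[
\frac dh(c_2h-2\nu)\le2Lhd+4W.
\]
That is, $d\{c_2-(2+4L)h\}\le4W$, and so $d\le8W/c_2$.
\end{proof}

\subsection{Proof of main results}

By Lemma~\ref{lem:max} there is a constant $C_*$ such that the event $\mathcal A=\{W\le C_*\rho\}$ satisfies
\[
\Prob(\mathcal A^c)\le Cp^{-1/4}\to0.
\]
We also need to compare $\rho$ with the grid spacing. The telescoping sum
\[
H_j(\calF_0;t)=\sum_{m\ge0}\E\big[H_j(\calF_0;t)-H_j(\calF_{0,\{m\}};t)\bigm|\calG_{-m}\big]
\]
shows that $\|H_j(\calF_0;t)\|_2\le N_X\le Cn\rho$. With Assumption~\ref{ass:dep} this gives
\begin{equation}\label{eq:size}
\sup_t|\Sigma(t)|_\infty\le C(1\wedge n\rho).
\end{equation}
If $\iota\ge1$, the left side is at least $c_2/2$, and therefore $1/n\le C\rho$.

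\begin{proof}[Proof of Theorem~\ref{thm:cp}]
We may assume that $n$ is large, since the finitely many other cases are covered by enlarging $C_1$. Lemma~\ref{lem:cp} gives $\Prob(\hat\iota\ne\iota)\le\Prob(W\ge x)$ with $x=h_\diamond^2/2\ge c\rho^{2/3}$. For this $x$,
\[
\frac J{nx}\le C\Big(\frac Jn\Big)^{1/3},\qquad
\frac{nx^2}{N_X^2}\ge c\Big(\frac{n\log^2p}{N_X^2}\Big)^{1/3},
\]
so \eqref{eq:max} yields \eqref{eq:number}. Since $\rho\asymp h_\diamond^3=o(h_\diamond^2)$, Lemma~\ref{lem:cp} applies on $\mathcal A$ and gives
\begin{equation}\label{eq:good}
\hat\iota=\iota,\qquad\max_l|\hat s_{(l)}-t^{(l)}|\le C\rho<h_\diamond^2.
\end{equation}
This proves \eqref{eq:location}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:graph}]
Work on $\mathcal A$ with $n$ large. By \eqref{eq:good}, the estimated breaks are at least $c_1/2$ away from each other and from $0$ and $1$, so the reflection is well defined. Fix $t\in T$ and write $w_i=w_i(t)$. No constant below depends on $t$.

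If $f$ has bounded variation, then $\sum_{i=1}^nf((t_i-t)/b)$ differs from $nb\int_{-t/b}^{(1-t)/b}f$ by at most the total variation of $f$. Taking $f=K$, whose integral over this range is at least $1/2$, and then $f(x)=xK(x)$, we obtain
\begin{gather}
\max_iw_i+\sum_i|w_{i+1}-w_i|\le\frac C{nb},\label{eq:w1}\\
\Big|\sum_iw_i(t_i-t)\Big|\le\frac Cn\quad\text{if }b\le t\le1-b.\label{eq:w2}
\end{gather}
Decompose
\[
\hat\Sigma(t)-\Sigma(t)=\sum_iw_iY_{\pi(i)}+B(t),\qquad B(t)=\sum_iw_i\{\Sigma(t_{\pi(i)})-\Sigma(t)\}.
\]
The window $\{i:|t_i-t|\le b\}$ consists of at most two runs of consecutive indices, on each of which $\pi$ is the identity or a reflection. Partial sums of $Y_{\pi(i)}$ along a run have norm at most $nW$. By summation by parts and \eqref{eq:w1}, the first term has norm at most $CW/b\le C\rho/b$.

In case (i) there is no reflection, and by \eqref{eq:good} no break lies in $[t-b,t+b]$. Taylor's formula and \eqref{eq:w2} give $|B(t)|_\infty\le C|\Sigma'(t)|_\infty/n+Cb^2$. Taylor's formula at the point $t+b$, together with \eqref{eq:size}, gives $b|\Sigma'(t)|_\infty\le C(n\rho+b^2)$. As $nb\ge1$, it follows that $|B(t)|_\infty\le C(b^2+\rho/b)$.

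In case (ii), $t$ is at least $h_\diamond^2$ away from every $\hat s_{(l)}$. By \eqref{eq:good} it lies on the same side of $t^{(l)}$ as of $\hat s_{(l)}$. Within the window, $|t_{\pi(i)}-t|\le|t_i-t|\le b$. So the indices with $t_{\pi(i)}$ in the segment of $t$ contribute at most $Lb$ to $|B(t)|_\infty$. For any other index, some break $t^{(l)}$ separates $t_{\pi(i)}$ from $t$. Then $|t-\hat s_{(l)}|<b+h_\diamond^2$, so the reflection at $\hat s_{(l)}$ is in force, and $t_{\pi(i)}$ must lie between $\hat s_{(l)}$ and $t^{(l)}$. Hence $|t_i-\hat s_{(l)}|\le C\rho$. There are at most $Cn\rho$ such indices, because $1/n\le C\rho$ when a break exists. By \eqref{eq:size} and \eqref{eq:w1} they contribute at most $C\rho/b$. Thus $|B(t)|_\infty\le C(b+\rho/b)$.

Since $\rho\asymp b_\sharp^3\asymp b_\star^2$, we have proved \eqref{eq:cov} in both cases.

We finish as in \cite{CLL}, omitting $t$ from the notation. By \eqref{eq:cov}, $|\hat\Sigma\Omega-\Id_p|_\infty\le|\hat\Sigma-\Sigma|_\infty|\Omega|_{L_1}\le\lambda$, so $\Omega$ is feasible. The minimization separates over columns, and hence $|\hat\Omega|_{L_1}\le|\Omega|_{L_1}\le\kappa_p$. The symmetry of $\Omega$ and the identity
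\[
\hat\Omega-\Omega=\Omega(\hat\Sigma\hat\Omega-\Id_p)+\Omega(\Sigma-\hat\Sigma)\hat\Omega
\]
give $|\hat\Omega-\Omega|_\infty\le\kappa_p\lambda+C_1\kappa_p^2\delta$, which is \eqref{eq:prec}. Consequently $|\tilde\omega_{jk}-\omega_{jk}|\le2C_1\kappa_p^2\delta<u$ for all $j,k$, and \eqref{eq:support} follows.
\end{proof}

\end{document}
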